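# Fisher Classification: Inadmissibility in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

**We show that Fisher's linear discriminant can be improved everywhere in the model for which it was designed. For equiprobable gaussian classes with unknown means and an unknown common covariance, in any dimension $d\ge3$, we construct a classifier whose expected test error is strictly smaller for every covariance and every set of distinct means. The number and sizes of the classes are arbitrary, provided that the pooled covariance has at least $d+2$ degrees of freedom. For two classes of equal size, the dimension threshold is exact: no improvement exists when $d\le2$. For such classes the Fisher classifier is also the uniformly best affine invariant classifier, so that from dimension three on, a single classifier beats all invariant ones. Stein's paradox thus extends to the misclassification rate of linear discriminant analysis.**

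## 1 Introduction

The Fisher classifier (Fisher, 1936) assigns a pattern to the nearest class mean, with distances measured by the pooled covariance. It is the standard method for gaussian classes that share an unknown covariance, and one of its attractions is that it does not depend on coordinates. Graf, Bousquet, Rätsch, and Schölkopf (2009) conjectured that any reasonable classifier should have invariances of this kind, and showed that invariant linear classifiers are generalized prototype classifiers. Their list includes translations, unitary transformations, and a change of units. They use one unit for the whole space. If each measured quantity has its own unit, these transformations generate the affine group, which is the form of invariance studied here.

We ask whether invariance, and the Fisher classifier in particular, is compatible with a minimal demand on accuracy: no competitor should make fewer errors whatever the unknown parameters are. A classifier meeting this demand is called admissible.

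The classical results point to a positive answer. Ellison (1962) and Das Gupta (1965) proved the admissibility of the maximum likelihood classifier when the covariance is known, and Kiefer and Schwartz (1965) did so when it is unknown (see also Nishida, 1993). For classes of equal size, this is the Fisher classifier. These results, however, treat the test label as a parameter. They exclude improving the errors on all classes at once, and they do not exclude improving the average, which is the test error used in machine learning.

Stein (1956) showed that the sample mean is an inadmissible estimator when $d\ge3$, and Brown (1966) extended this to general location problems. Portnoy and Stein (1971) gave an example of a best invariant test with the same defect. Shrinkage has long been used in discriminant analysis, but it has been justified through estimation losses (Haff, 1986) or simulations (Friedman, 1989). Lower bounds for rotation invariant learners (Ng, 2004; Ghosh, Yu, Warmuth, & Bartlett, 2026) show a loss on sparse problems, where the competitor exploits prior knowledge. To our knowledge, no classifier has been shown to beat the balanced Fisher classifier in test error at every parameter value.

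Stein's argument does not transfer directly. A linear classifier sees the location of the data only through its projection on one line, and in one dimension there is no Stein effect. Moreover, a gain must persist for every orientation of that line, every distance between the classes, and every covariance.

We first state the results and express the Fisher classifier in whitened coordinates. We then shrink its threshold and add a correction that averages the resulting gain over all orientations. An exact identity shows that this average is positive for every covariance. The appendixes contain the low-dimensional case and the uniform error bounds.

## 2 Invariant and Admissible Classifiers

There are $K\ge2$ classes, and class $j$ generates patterns from $\mathcal N(\mu_j,\Sigma)$ in $\mathbb R^d$. The means and the positive definite matrix $\Sigma$ are unknown. The training set consists of $n_j\ge1$ independent patterns $x_{ji}$ from each class. An independent test pattern $x$ comes from a uniformly chosen class $y$. A classifier $g$ is a possibly randomized measurable function of the training set and $x$. We write $\operatorname{err}(g)=P(g\ne y)$, where the probability includes the draw of the training set.

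Let $m_j$ be the class means, and set
$$S=\sum_{j,i}(x_{ji}-m_j)(x_{ji}-m_j)^\top,\qquad \nu=\sum_j(n_j-1).$$
With $|v|_A^2=v^\top A^{-1}v$, the Fisher classifier is
$$g_F=\arg\min_j|x-m_j|_S .$$
It is defined when $\nu\ge d$. **We assume $\nu\ge d+2$ throughout.**

**Definition 1 (invariant classifier).** *A classifier is invariant if its answer is unchanged when one invertible affine map is applied to all the patterns, including $x$. It is linearly invariant if this holds for invertible linear maps.*

**Definition 2 (admissible classifier).** *A classifier $g$ is admissible if no $g'$ satisfies $\operatorname{err}(g')\le\operatorname{err}(g)$ for all parameters, with strict inequality for some.*

Our main result is proved in section 4.

**Theorem 1.** *Let $d\ge3$. For every $K$ and all class sizes, there is a linearly invariant classifier $g$ such that*
$$\operatorname{err}(g)\le\operatorname{err}(g_F)\quad\text{for all }\mu_1,\dots,\mu_K,\Sigma,$$
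*with strict inequality whenever the means are distinct. Unless $K=2$ and $n_1=n_2$, the classifier $g$ can be taken to be invariant.*

The bound on the dimension cannot be lowered (the proof is in appendix A).

**Theorem 2.** *If $K=2$, $n_1=n_2$, and $d\le2$, then $g_F$ is admissible.*

Combining these theorems with proposition 1 below gives the following.

**Corollary 1.** *For two classes of equal size, an admissible invariant classifier exists if and only if $d\le2$. When $d\ge3$, one classifier has smaller error than every invariant classifier, linear or not, for all $\mu_1\ne\mu_2$ and all $\Sigma$.*

## 3 On the Geometry of Fisher Classification

We single out two classes and rename them $+$ and $-$. Any others are numbered $3,\dots,K$. Our classifiers differ from $g_F$ only by exchanging the answers $+$ and $-$, so only the test labels $y=\pm$ enter the comparison. Positive constants $c,C,C_0$ depend on only $d$ and the class sizes, and $\asymp$ denotes equality up to such constants.

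**3.1 Whitened Coordinates.** Let $N=n_++n_-+1$, and let $\sqrt N Z$ be the sum of $x$ and the patterns of the two classes. To define $D_y$, add $x$ to class $y$, subtract the mean of class $-$ from that of class $+$, and rescale the difference to have covariance $\Sigma$. Set $W_y=(x-m_y)/\sqrt{c_y}$, where $c_y=1+1/n_y$.

The pairs $(D_+,W_+)$ and $(D_-,W_-)$ are two orthonormal bases for the contrasts of $m_+,m_-,x$. The correlation $\gamma_0$ between $D_+$ and $D_-$ lies in $(0,1)$, since their covariance before rescaling is $N\Sigma/((n_++1)(n_-+1))$.

The matrix $S$ is the scatter of $\nu$ independent $\mathcal N(0,\Sigma)$ residual contrasts. Let $Y$ be the $d\times(\nu+2)$ matrix whose columns are $D_+$, $W_+$, and these residuals. Define
$$T=YY^\top=S+D_yD_y^\top+W_yW_y^\top,\qquad \omega_y=T^{-1/2}D_y,\qquad \rho_y=|\omega_y|^2 .$$
If $K\ge3$, let $Z_j=Z-\sqrt N m_j$ for $j=3,\dots,K$. If $K=2$, let this family consist of the single vector $Z$. In both cases it is independent of $Y$. We set $\zeta_j=T^{-1/2}Z_j$ and $\zeta=(\zeta_j)$.

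A linear map of the patterns acts on $(\omega_+,\omega_-,\zeta)$ by a common orthogonal transformation. Our constructions are unaffected by such transformations, so in sections 3 and 4 we may assume $\Sigma=I$. When $K\ge3$, these vectors are also unaffected by translations.

Let $P_0$, with expectation $E_0$, be the law under which $Y$ has independent standard gaussian entries. Under label $y$, the density of $Y$ relative to $P_0$ is
$$\exp\left(\theta_y\cdot D_y-|\theta_y|^2/2\right),\tag{3.1}$$
where $\theta_y$ is a positive multiple of $\mu_+-\mu_-$.

We use the following standard facts (Muirhead, 1982; Eaton, 1989). For a standard gaussian $d\times m$ matrix $Y$ with $T=YY^\top$, the matrix $T^{-1/2}Y$ is independent of $T$ and is uniform among matrices with orthonormal rows. Any $i\le m-d$ of its columns have a joint density proportional to
$$\det\left(I-v_1v_1^\top-\dots-v_iv_i^\top\right)^{(m-i-d-1)/2}\tag{3.2}$$
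on the set where this matrix is positive definite. The norm $\|T^{-1}\|$ has finite moments of all orders below $(m-d+1)/2$. In particular, under $P_0$, the density of $(\omega_+,\omega_-)$ is bounded, and it is continuous and positive near the origin.

**3.2 The Decision Function.** Let $\mathcal D=\det S/\det T$. Taking determinants in $S+W_yW_y^\top=T-D_yD_y^\top$ gives $1+|W_y|_S^2=(1-\rho_y)/\mathcal D$. Hence $g_F$ prefers $+$ to $-$ exactly when
$$c_-(1-\rho_-)-c_+(1-\rho_+)+(c_+-c_-)\mathcal D>0.\tag{3.3}$$
Writing $\mathcal D$ as a $2\times2$ determinant in the basis $D_+,D_-$ gives
$$\mathcal D=\frac{(1-\rho_+)(1-\rho_-)-(\gamma_0-\omega_+\cdot\omega_-)^2}{1-\gamma_0^2}.\tag{3.4}$$
For classes of equal size, equation 3.3 reduces to $\rho_+>\rho_-$.

Let $de$ be the uniform probability on the unit sphere. The average of $e^{\theta\cdot T^{1/2}\omega}$ over $|\omega|^2=\rho$ is
$$\Lambda(\rho,\beta)=\int \exp(\sqrt\rho\,\beta\, e_1)\,de,\qquad \beta=|T^{1/2}\theta|.$$
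This is a power series in $\rho\beta^2$ with positive coefficients. Its monotonicity gives the following result, which is essentially due to Das Gupta (1965).

**Proposition 1.** *For two classes of equal size, every invariant $g$ satisfies $\operatorname{err}(g)\ge\operatorname{err}(g_F)$ for all parameters.*

**Proof.** Here $\theta_+=\theta_-=\theta$. Identify $g$ with its expected answer in $[-1,1]$. By invariance, it is an orthogonally invariant function of $T^{-1/2}Y$ alone. Averaging over orthogonal transformations of this matrix gives
$$\operatorname{err}(g)=\tfrac12-\tfrac14e^{-|\theta|^2/2}E_0\big[g\,(\Lambda(\rho_+,\beta)-\Lambda(\rho_-,\beta))\big],$$
which is minimized by $g=\operatorname{sign}(\rho_+-\rho_-)$. ∎

**3.3 The Remaining Classes.** We modify $g_F$ only where $|\omega_\pm|\le s$, for a small $s>0$. There we have $T/2\preceq S\preceq T$. The vectors $x-m_\pm$ and $x-Z/\sqrt N$ are fixed combinations of $D_+$ and $D_-$, so their $T$-norms are at most $Cs$. Thus, for a suitable $C_0$, the answer of $g_F$ is $+$ or $-$ whenever all $|\zeta_j|\ge C_0s$.

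Fix a smooth $\chi_0$ with values in $[0,1]$, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. Define
$$\chi=\prod_j\chi_0\big(|\zeta_j|^2/(C_0s)^2\big)\quad\text{if }K\ge3,\qquad \chi=1\quad\text{if }K=2 .$$
Where $|\omega_\pm|\le s$ and $\chi>0$, equation 3.3 determines $g_F$.

## 4 Improved Classifiers

The case $n_+\ne n_-$ needs only the monotonicity of $\Lambda$, and we treat it first. The rest of the section concerns $n_+=n_-$.

**4.1 Classes of Unequal Size.** Place $m_+,m_-,x$ at the vertices of a small nondegenerate triangle with $|x-m_+|_S=|x-m_-|_S$. This gives a tie in equation 3.3 at which $\omega_+$ and $\omega_-$ are not parallel and are shorter than $s$. By equation 3.4, the left side of equation 3.3 is strictly monotone in their angle there.

Consequently, on a small rectangle $J_+\times J_-$ of values of $(\rho_+,\rho_-)$, both preferences have conditional $P_0$-probability bounded away from zero. The density $p$ of $(\rho_+,\rho_-)$ is also bounded below there.

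Let $v$ equal $-1$ on the lower half of $J_+$ and $1$ on the upper half. For small $\epsilon$, we can exchange answers at random on the rectangle so that, given $(\rho_+,\rho_-,\chi)$, the $P_0$-probability of answering $+$ changes by $\epsilon\chi v(\rho_+)/p$. Under label $y$, the probability of answering $+$ then changes by
$$\epsilon e^{-|\theta_y|^2/2}\,E\Big[\chi\iint_{J_+\times J_-}v(\rho_+)\,\Lambda(\rho_y,|T^{1/2}\theta_y|)\,d\rho_+\,d\rho_-\Big],$$
where $T$ follows $P_0$ and the $Z_j$ follow their law under $y$. This is zero for $y=-$. For $y=+$, it is positive if $\mu_+\ne\mu_-$ and zero otherwise. The new classifier is invariant, which proves theorem 1 in this case.

**4.2 Moving the Boundary.** From now on, $n_+=n_-=n$. Then $\theta_+=\theta_-=\theta$, and we write $r=|\theta|$. Under label $y$, the family $(Z_j)$ has the law of $(Z_j^y)$, where
$$Z_j^t=\xi_j+t\kappa\theta+G_j,\qquad \kappa=\frac1{2\sqrt{n(n+1)}},\qquad -1\le t\le1 .$$
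Here $\xi_j$ depends on the two means only through $\mu_++\mu_-$, and $G=(G_j)$ is a nondegenerate centered gaussian vector with a fixed law. The expectation $E_0$ now includes $G$. A superscript $y$ indicates evaluation at $(Z_j^y)$.

Let $D$ be the first column of $Y$, and set $\omega=T^{-1/2}D$ and $\rho=|\omega|^2$. For a parameter $R_0\ge1$, define
$$k=d+3,\qquad R=R_0/s,\qquad Q_j=R^2+|\zeta_j|^2,\qquad q=\sum_j1/Q_j .$$
Constants $C'$ may also depend on $s$ and $R_0$.

**Proposition 2.** *Let $a(\omega,\zeta)$ be unaffected by common orthogonal transformations, have mean zero on each sphere $|\omega|=t$, and vanish where $\chi=0$. Assume $|a|\le C'(s-|\omega|)_+^{k-1}\sqrt q$. For all small $\epsilon>0$, there is a linearly invariant classifier $g_\epsilon$, invariant if $K\ge3$, such that*
$$Ke^{r^2/2}\big(\operatorname{err}(g_F)-\operatorname{err}(g_\epsilon)\big)=\epsilon\sum_{y=\pm}E_0\big[a(y\omega,\zeta^y)e^{\theta\cdot D}\big]+\mathrm{Rem},\tag{4.1}$$
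*where*
$$|\mathrm{Rem}|\le C'\epsilon^2\sum_yE_0\big[q^y(1+\beta)^{2-2k}e^{s\beta}\big]\quad\text{for all }\theta,\tag{4.2}$$
$$|\mathrm{Rem}|\le C'\epsilon^2r^2\sum_j(R^2+|\xi_j|^2)^{-1}\quad\text{for }r\le1.\tag{4.3}$$

**Proof.** Use the coordinates $\sigma_y=|\omega_y|^d$ and $e_y=\omega_y/|\omega_y|$. Under $P_0$, their density $p$ with respect to $d\sigma_+d\sigma_-de_+de_-$ is bounded below on $|\omega_\pm|\le s$. The variables $\sigma_+$ and $\sigma_-$ have the same bounded marginal density $p_1$. For $\sigma=t^d$, set
$$\Psi(\sigma,e_+,e_-,\zeta)=p_1(\sigma)\big[a(te_+,\zeta)-a(-te_-,\zeta)\big].$$
For fixed $e_+,e_-,\zeta$, modify $g_F$ as follows:

- If $\Psi>0$, replace $-$ by $+$ on the segment $\sigma_+=\sigma<\sigma_-<\sigma+h$.
- If $\Psi<0$, replace $+$ by $-$ on the segment $\sigma_-=\sigma<\sigma_+<\sigma+h$.

The length $h$ is chosen so that $p$ integrates to $\epsilon|\Psi|$ along the segment. The segments are disjoint, and $h\le C\epsilon|\Psi|\le C'\epsilon(s-t)$. For small $\epsilon$, both radii $|\omega_\pm|$ therefore stay in $[t,(s+t)/2]$.

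Let $b=T^{1/2}\theta$, and let $\varphi_y$ be the density of $(Z_j^y)$. By equation 3.1, the left side of equation 4.1 is the integral of
$$\operatorname{sign}(\Psi)\,p\,\big(e^{b\cdot\omega_+}\varphi_+-e^{b\cdot\omega_-}\varphi_-\big)$$
over the segments and the $Z_j$, averaged over $T$. Replacing $\omega_y$ by $te_y$ in the exponentials turns the integral along a segment into
$$\epsilon\Psi\,(e^{tb\cdot e_+}\varphi_+-e^{tb\cdot e_-}\varphi_-).$$
The two cross terms vanish on integration over $e_\pm$, because $a$ has zero spherical means. The other two give the sum in equation 4.1.

On a segment, $|\omega_y-te_y|\le h\,t^{1-d}/d$, while $d\sigma=d\,t^{d-1}dt$. The replacement error is thus at most
$$C'\epsilon^2\sum_yE_0\Big[q^y\beta\int_0^s(s-t)^{2k-2}e^{\beta(s+t)/2}\,dt\Big],$$
which gives equation 4.2.

The map $(\omega_+,\omega_-)\mapsto(-\omega_-,-\omega_+)$ exchanges the two training classes. It preserves $p$ and reverses the sign of $\Psi$. It follows that $\mathrm{Rem}$ is even in $\theta$ for fixed $(\xi_j)$, and it vanishes at $\theta=0$.

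For $r\le1$, the second $\theta$-derivatives of $(e^{b\cdot\omega_y}-e^{tb\cdot e_y})\varphi_y$ are bounded by $|\omega_y-te_y|\,e^{\|T\|^{1/2}}\varphi_y$ times a polynomial in $\|T\|$ and $|G|$. In this range we also have
$$q^y\le C(1+\|T\|)(1+|G|)^2\sum_j(R^2+|\xi_j|^2)^{-1}.$$
Integrating as before and applying Taylor's formula gives equation 4.3. ∎

**4.3 Shrinkage and Its Correction.** We start from a shrinkage field of the type used by Stein (1956). Its gain is governed by a Hessian that has positive trace but can be negative in one direction. We therefore seek an unbiased estimate of this gain, and use proposition 2 to replace that estimate by its spherical average. To obtain it without knowing $\Sigma$, we hold out one column of $Y$.

Let $X$ be the second column of $Y$. Set $u=T^{-1/2}X$, $T_1=T-XX^\top$, and $|\cdot|_1=|\cdot|_{T_1}$. Then
$$|D|_1^2=\rho+\frac{(u\cdot\omega)^2}{1-|u|^2}.\tag{4.4}$$
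For $z\in\mathbb R^d$, define
$$w=\big(1-|D|_1^2/s^2\big)_+^k,\qquad \Phi(z)=\tfrac12\log(R^2+|z|_1^2),\qquad H=\nabla^2\Phi(z).$$
None of these depends on $X$. Let $\mathcal L=X\cdot\nabla_D-D\cdot\nabla_X$ be the generator of rotations of the first two columns of $Y$, and set
$$f(z)=w\,D\cdot\nabla\Phi(z),\qquad \ell(z)=-\mathcal L\big(w\,X^\top HD\big).$$
With $z$ fixed, let
$$\hat f=E_0[f\mid T,D],\qquad \hat\ell=E_0[\ell\mid T,D],\qquad \bar\ell=E_0[\ell\mid T,\rho].$$
Both $f$ and $\ell$ are unchanged when one invertible linear map is applied to $Y$ and $z$. The three conditional expectations are therefore orthogonally invariant functions of $(\omega,T^{-1/2}z)$. The symmetry $Y\mapsto-Y$ shows that $\hat f$ is odd in $\omega$ and $\hat\ell$ is even.

**Proposition 3.** *Let $d\ge3$, fix $z$, and put $Q=R^2+|z|_T^2$. Then*
$$|f|\le sw/\sqrt Q,\qquad E_0\big[\,|\ell|\;\big|\;T,D\big]\le C(1-\rho/s^2)_+^{k-1}/Q,\tag{4.5}$$
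$$E_0[\ell\,e^{\theta\cdot D}]=\theta\cdot\nabla_zE_0[f\,e^{\theta\cdot D}],\tag{4.6}$$
$$E_0[\bar\ell\,e^{\theta\cdot D}\mid T]\ge\frac{2(d-2)}{d\,Q}\,E_0\big[w\,(u\cdot\omega)^2\,\partial_\rho\Lambda(\rho,\beta)\;\big|\;T\big].\tag{4.7}$$

**Proof.** *The bounds.* Work in coordinates where $T_1=I$ at the point considered. Where $w\neq0$, we have $|D|\le s$. Also $R^2+|z|_1^2\ge Q$, so $|\nabla\Phi|\le Q^{-1/2}$ and $\|H\|\le1/Q$. The relations
$$\mathcal LD=X,\qquad \mathcal LX=-D,\qquad \mathcal LT_1=XD^\top+DX^\top$$
give $\|\mathcal LH\|\le C|X|/Q$ and $|\mathcal Lw|\le C(1-|D|^2/s^2)_+^{k-1}|X|/s$. Since $|D|_1^2\ge\rho$, we obtain
$$|\ell|\le C(1+|X|_1^2)(1-\rho/s^2)_+^{k-1}/Q .$$
Let $S_0$ be the scatter of the last $\nu$ columns of $Y$. Then $|X|_1^2\le|X|_{S_0}^2$. The latter is independent of $(S_0+XX^\top,D)$, and hence of $(T,D)$. Its mean is finite because $\nu\ge d+2$. This proves equation 4.5.

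*The identity.* The rotations generated by $\mathcal L$ preserve $T$ and $P_0$, and $T_1\succeq S_0\succ0$ along almost every orbit. Integration by parts along the orbits gives, for smooth functions $\psi$ of $(T,D)$,
$$E_0[\ell\,\psi\mid T]=E_0[w\,X^\top HD\;\mathcal L\psi\mid T].\tag{4.8}$$
Take $\psi=e^{\theta\cdot D}$, so that $\mathcal L\psi=(\theta\cdot X)\psi$, and average over $T$. Since $X$ is standard gaussian and independent of $(w,H,D)$, the result is $E_0[w\,\theta^\top HD\,e^{\theta\cdot D}]$. This is equation 4.6.

*The inequality.* Averaging over the direction of $\omega$ shows that the left side of equation 4.7 equals $E_0[\ell\Lambda\mid T]$. Since $\mathcal L\rho=2u\cdot\omega$, equation 4.8 turns it into
$$2E_0\big[w\,(u\cdot\omega)\,\partial_\rho\Lambda\;\,u^\top\nabla^2\Phi_u(T^{-1/2}z)\,\omega\;\big|\;T\big],\tag{4.9}$$
where $\Phi_u(v)=\frac12\log\big(R^2+v^\top(I-uu^\top)^{-1}v\big)$.

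The law of $(u,\omega)$ and the factor $w\,(u\cdot\omega)\,\partial_\rho\Lambda$ are invariant under common orthogonal transformations. We may therefore replace the Hessian by its average $\bar H$ over the sphere of radius $t=|z|_T$. The matrix $\bar H$ commutes with every orthogonal map fixing $u$. Hence $\bar Hu=\lambda u$ for some $\lambda$, and $u^\top\bar H\omega=\lambda\,u\cdot\omega$.

To compute $\lambda$, take $u$ along the first axis. Put $A=(1-|u|^2)^{-1}\ge1$ and $A_e=e^\top(I-uu^\top)^{-1}e\le A$. The divergence theorem gives
$$\lambda=t^{1-d}\frac{\partial}{\partial t}\int\frac{At^de_1^2}{R^2+t^2A_e}\,de=\int Ae_1^2\,\frac{d\,R^2+(d-2)t^2A_e}{(R^2+t^2A_e)^2}\,de\ge\frac{d-2}{d\,(R^2+t^2)}.$$
Substitution in equation 4.9 proves equation 4.7. ∎

**4.4 The Gain in Test Error.** We apply proposition 2 to
$$a=\chi\sum_j\big(\hat f(Z_j)-\kappa\hat\ell(Z_j)+\kappa\bar\ell(Z_j)\big).$$
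Its spherical means vanish because $\hat f$ is odd and $\bar\ell$ is the spherical mean of $\hat\ell$. Equation 4.5 gives the required bound on $|a|$. The sum in equation 4.1 is then $I_1+I_2-I_3$, where
$$
\begin{aligned}
I_1&=\kappa\sum_{j,y}E_0\big[\chi^y\,\bar\ell(Z_j^y)\,e^{\theta\cdot D}\big],\\
I_2&=\sum_{j,y}E_0\big[(yf-\kappa\ell)(Z_j^y)\,e^{\theta\cdot D}\big],\\
I_3&=\sum_{j,y}E_0\big[(1-\chi^y)\,(yf-\kappa\ell)(Z_j^y)\,e^{\theta\cdot D}\big].
\end{aligned}
$$
The first term is nonnegative by equation 4.7. By equation 4.6, the second is the error of a trapezoidal rule. The third accounts for the remaining classes and vanishes when $K=2$. The next proposition, proved in appendix B, compares them uniformly in the parameters.

**Proposition 4.** *Let $d\ge3$ and $R_0\ge1$, and let $s$ be smaller than a constant depending on only $d$ and the class sizes. For each $(\xi_j)$ and $\theta\ne0$, there is a number $\Gamma>0$, independent of $\epsilon$, such that*
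$$I_1\ge c\,\Gamma,\qquad |I_2|\le C\,\Gamma/R_0,\qquad |I_3|\le CR_0s^{d-2}\,\Gamma,\qquad |\mathrm{Rem}|\le C'\epsilon^2\,\Gamma .$$

**Proof of Theorem 1.** By section 4.1, we may assume $n_+=n_-$. For $\theta\ne0$, the right side of equation 4.1 is at least
$$\epsilon\Gamma\big(c-C/R_0-CR_0s^{d-2}-C'\epsilon\big).$$
Choose $R_0$ large, then $s$ small, and then $\epsilon$ small. These choices depend on only $d$ and the class sizes, and they make the expression positive. For $\theta=0$, the data have the same law under both labels, so exchanging the two answers leaves the error unchanged. ∎

## 5 Discussion

In three or more dimensions, the Fisher classifier can be improved at every parameter value with distinct means, without extra data or prior knowledge. For two balanced classes, the improvement must give up translation invariance, and it can keep linear invariance. With more classes, the other class means serve as shrinkage targets, and the Fisher classifier is inadmissible even among invariant classifiers.

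This is consistent with the theorem of Kiefer and Schwartz (1965). For classes of equal size, our modification may raise the error on one class while lowering it on the other. Which class benefits depends on the parameters, but the sum of the two errors always falls.

The result is qualitative. The constructed classifier is not required to be linear, and the gain we guarantee is small. We do not know the largest possible gain, or whether a linear classifier can improve on $g_F$ everywhere. We have not treated $\nu\in\{d,d+1\}$ or unequal class probabilities, and theorem 2 covers only two classes of equal size. Corollary 1 concerns affine invariance and does not address the smaller group listed by Graf et al. (2009).

## Appendix A: Proof of Theorem 2

We combine the limiting Bayes method of Blyth (1951) with the covariance prior of Kiefer and Schwartz (1965). The additional constraint here is that the prior must not depend on the test label.

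The data are equivalent to $(Y,Z)$, the parameters are $(\theta,\Sigma,\xi)$, and $Z\sim\mathcal N(\xi+y\kappa\theta,\Sigma)$ is independent of $Y$. For $\eta\in\mathbb R^d$ and $t\in\mathbb R$, put $\Sigma=(I+\eta\eta^\top)^{-1}$ and $\theta=t\Sigma\eta$. Use the finite prior measure
$$(1+|\eta|^2)^{-(\nu+2)/2}\exp\Big(-\frac{t^2}{2(1+|\eta|^2)}\Big)\,d\eta\,dt .$$
Its product with the density of $Y$ under label $y$ is proportional to
$$\exp\Big(-\tfrac12\operatorname{tr}T-\tfrac12\eta^\top(T-D_yD_y^\top)\eta-\tfrac12(t-\eta\cdot D_y)^2\Big).$$
The marginal density of $Y$ is therefore
$$p_y\propto e^{-\operatorname{tr}T/2}(\det T)^{-1/2}(1-\rho_y)^{-1/2},$$
with the same constant for both labels. Thus $g_F=\operatorname{sign}(p_+-p_-)$, and
$$|p_+-p_-|\ge\tfrac14|\rho_+-\rho_-|\,(p_++p_-).\tag{A.1}$$

Independently, give $\xi$ the integrable prior density
$$h(\xi)=(1+|\xi|^2)^{-\alpha}(1+|\xi|^2/L^2)^{-2},\qquad 0<\alpha\le\tfrac12,\quad L\ge1 .$$
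With $\delta(z)=\alpha/(1+|z|)+1/(L+|z|)$, we have $|\nabla h|\le Ch\delta$ and hence
$$|h(z+v)-h(z)|\le Ch(z)\delta(z)(1+|v|)^8 .$$
Now $\|\Sigma\|\le1$ and $|\theta|\le|D_y|+|t-\eta\cdot D_y|$, where $t-\eta\cdot D_y$ is standard gaussian given $Y$. The joint marginal density $P_y$ of $(Y,Z)$ therefore satisfies
$$|P_y-h(z)p_y|\le h(z)\,\tilde\delta\,p_y,\qquad \tilde\delta=C\delta(z)(1+\operatorname{tr}T)^4.\tag{A.2}$$

Let $J$ be the integral of the negative part of $g_F(P_+-P_-)$. Equations A.1 and A.2 give
$$J\le\iint h(z)\,\tilde\delta\,(p_++p_-)\,\mathbf 1\{|\rho_+-\rho_-|\le4\tilde\delta\}\,dY\,dz .$$
Since $1-\rho_y\ge\mathcal D$ and $\nu\ge d+2$, equation 3.2 shows that the $P_0$-density of $(\omega_+,\omega_-)$ stays bounded after multiplication by $(1-\rho_y)^{-1/2}$. For $d\le2$, the set $\{|\omega_\pm|\le1,\ |\rho_+-\rho_-|\le v\}$ has volume at most $Cv^{d/2}$. Also, $E_0[(1+\operatorname{tr}T)^8(\det T)^{-1/2}]$ is finite. It follows that
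$$J\le C\int h\,\delta^{1+d/2}\,dz\le
\begin{cases}C(\alpha^{3/2}+L^{-1/2}),&d=1,\\ C(\alpha+L^{-2\alpha}),&d=2.\end{cases}$$
Let $\alpha\to0$ and $L^\alpha\to\infty$. Then $J\to0$, and $P_y\to p_y$ pointwise.

Suppose that $\operatorname{err}(g)\le\operatorname{err}(g_F)$ everywhere, and identify $g$ with its expected answer in $[-1,1]$. Integrating over the prior gives $\int(g_F-g)(P_+-P_-)\le0$. Since $g_F-g=g_F|g_F-g|$, we get
$$\int|g_F-g|\,\big(g_F(P_+-P_-)\big)_+\le2J .$$
Fatou's lemma yields $\int|g_F-g|\,|p_+-p_-|=0$. Thus $g=g_F$ almost everywhere, and the two errors coincide for all parameters. ∎

## Appendix B: Proof of Proposition 4

We first estimate the conditional expectations that occur in section 4.3. Set $\gamma=k+1+d/2$ and $\beta_1=|T_1^{1/2}\theta|$.

**Lemma 1 (radial integrals).** *Uniformly in $\theta$ and in small $s$,*
$$F:=E_0[we^{\theta\cdot D}\mid T]\asymp s^d(1+s\beta)^{-\gamma}e^{s\beta},$$
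$$E_0[w\,(u\cdot\omega)^2\,\partial_\rho\Lambda\mid T]\ge c\min(1,s\beta)^2F,$$
$$E_0[we^{\theta\cdot D}\mid T_1]\asymp s^d(1+s\beta_1)^{1/2-\gamma}e^{s\beta_1}.$$

**Proof.** For fixed $i>-1$ and all $v\ge0$,
$$\int_{1/2}^1(1-t)^ie^{vt}\,dt\asymp(1+v)^{-i-1}e^v.\tag{B.1}$$
Applied to the first coordinate on the sphere, this gives $\Lambda\asymp(1+\sqrt\rho\beta)^{-(d-1)/2}e^{\sqrt\rho\beta}$. The power series shows that $\partial_\rho\Lambda$ is $\beta^2/(2d)$ times the function $\Lambda$ of dimension $d+2$.

By equation 3.2, the density of $(\omega,u)$ is bounded, and it is bounded below on $|\omega|,|u|\le\frac12$. Write $\omega=ste$ with $|e|=1$. For $\frac12\le t\le1$, equation 4.4 shows that $w\le(1-t^2)^k$ and that $w$ vanishes unless $|u\cdot e|\le C\sqrt{1-t}$. Conversely, $w\ge c(1-t)^k$ when $|u|\le\frac12$ and $|u\cdot e|\le c\sqrt{1-t}$. Hence
$$E_0[w\mid\omega]\asymp(1-t)^{k+1/2},\qquad E_0[w\,(u\cdot\omega)^2\mid\omega]\asymp s^2(1-t)^{k+3/2}.$$
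The range $t\le\frac12$ contributes at most $Cs^de^{s\beta/2}$ to $F$. Equation B.1 now gives the first two claims.

For the third, $T_1^{-1/2}D$ is independent of $T_1$ and has a density bounded above and below near the origin. Writing its length as $st$, we have $w=(1-t^2)_+^k$, and equation B.1 applies again. ∎

Let $\Omega=E_0[we^{\theta\cdot D}]$. Let $P_\theta$, with expectation $E_\theta$, have density $we^{\theta\cdot D}/\Omega$ relative to $P_0$. Under this law, $X$ and $G$ keep their distributions and remain independent of each other and of $T_1$. The marginal density of $T$ relative to $P_0$ is $F/\Omega$.

Take $\theta$ along the first axis, and define
$$\tau=\min(1,sr),\qquad B=\operatorname{diag}\big(1/\max(1,sr),1,\dots,1\big),$$
$$M=1+\|BTB\|,\qquad M'=1+\|(BT_1B)^{-1}\|.$$

**Lemma 2 (moments).** *Under $P_\theta$, every moment of $M$ and the moment of order $3/2$ of $M'$ are bounded uniformly in $\theta$ and $s$.*

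**Proof.** Let $L^2=(T_1)_{11}$, and let $\tilde T$ be $T_1$ with its first row and column divided by $L$. Under $P_0$, $L$ and $\tilde T$ are independent, and $\|\tilde T\|$ has all moments. Moreover, $\|\tilde T^{-1}\|\le(1+L)^2\|T_1^{-1}\|$, and $\|T_1^{-1}\|$ has all moments of order below $(\nu+2-d)/2\ge2$. By Hölder's inequality, $\|\tilde T^{-1}\|$ has a moment of order $3/2$.

The change of measure reweights $T_1$ by a function of $\beta_1=rL$ alone. It therefore preserves both the law of $\tilde T$ and its independence of $L$. Put $v=sr$ and $l=L/\max(1,v)$, so that
$$BT_1B=\operatorname{diag}(l,1,\dots,1)\,\tilde T\,\operatorname{diag}(l,1,\dots,1).$$
Since $\|BTB\|\le\|BT_1B\|+|X|^2$, it suffices to bound the positive moments of $l$ and the mean of $l^{-3}$.

If $v\le1$, lemma 1 bounds the density of $l$ by $Cl^\nu e^{l-l^2/2}$. If $v>1$, its density is comparable to the normalization of
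$$l^\nu(v^{-2}+l)^{1/2-\gamma}e^{-v^2(l-1)^2/2},$$
whose integral is at least $c/v$. The density is then at most $Cv\,l^\nu e^{-v^2(l-1)^2/2}$ for $l\ge\frac12$. For $l<\frac12$, it is at most $Cv^{2\gamma}e^{-v^2/8}l^\nu\le Cl^\nu$. Since $\nu\ge5$, the required moments are bounded in both cases. ∎

We now define
$$Q_j^*=R^2+|B\xi_j|^2,\qquad q^*=\sum_j1/Q_j^*,\qquad \Gamma=\tau^2\,\Omega\,q^* .$$
We have $|B\theta|=\tau/s\le R$ and $|Bv|^2/M\le|v|_T^2\le|v|_1^2\le M'|Bv|^2$ for every vector $v$. When $Q_j$ is evaluated at any $Z_j^t$ with $|t|\le1$, it follows that
$$Q_j^*\le CM(1+|G|)^2Q_j,\qquad Q_j\le CM'(1+|G|)^2Q_j^*.\tag{B.2}$$
Similarly,
$$|\theta|_1\le\sqrt{M'}\,\tau/s,\qquad |X|_1\le\sqrt{M'}\,|X|,\qquad s\beta\ge\tau/\sqrt{M'}.\tag{B.3}$$

**Lemma 3 (cutoff).** *Let $O=\{\chi^y\ne1\}$. Set $d'=d$ if $sr\le1$ and $d'=d-1$ otherwise. Then*
$$E\big[(1+|G|)^2\mathbf 1_O\mid Y\big]\le CM^{1+d/2}s^{d'}\min(1,R^2q^*).$$

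**Proof.** The event $O$ is contained in the union of the events $O_j=\{|Z_j^y|_T\le Cs\}$. On $O_j$ we have $|BZ_j^y|\le Cs\sqrt M$, which confines $d'$ coordinates of $G_j$ to a ball of that radius. Thus
$$E[(1+|G|)^4\mathbf 1_{O_j}\mid Y]\le CM^{d/2}s^{d'} .$$
On $O_j$ we also have $Q_j\le CR^2$, so equation B.2 gives $1\le CM(1+|G|)^2R^2/Q_j^*$. Summing over $j$, with and without this factor, proves the lemma. ∎

We can now bound the four quantities in proposition 4.

*The term $I_1$.* Equation 4.7 and lemma 1 give
$$I_1\ge c\,\Omega\sum_{j,y}E_\theta\big[\chi^y\min(1,s\beta)^2/Q_j^y\big].$$
By lemmas 2 and 3, for small $s$, the event $\{\chi^y=1,\ M'\le C,\ |G|\le C\}$ has $P_\theta$-probability at least $\frac12$. Equations B.2 and B.3 then give $I_1\ge c\Gamma$.

*The term $I_2$.* Let $\phi_j(t)=E_0[f(Z_j^t)e^{\theta\cdot D}]$. By equation 4.6,
$$I_2=\sum_j\big(\phi_j(1)-\phi_j(-1)-\phi_j'(1)-\phi_j'(-1)\big)=-\sum_j\int_{-1}^1t\,\phi_j''(t)\,dt .$$
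In the norm $|\cdot|_1$, the third derivative of $\Phi$ is at most $CQ_j^{-3/2}\le C/(RQ_j)$. Also, $|D|_1\le s$ where $w\ne0$. Equations B.2 and B.3, lemma 2, and Hölder's inequality yield
$$|\phi_j''|\le\frac{C\Omega s}{R}\,E_\theta\big[|\theta|_1^2/Q_j\big]\le\frac{C\Omega\tau^2}{sR\,Q_j^*}.$$
Since $sR=R_0$, we obtain $|I_2|\le C\Gamma/R_0$.

*The term $I_3$ when $sr>1$.* Here $\tau=1$. By $|f|\le sw/R$ and lemmas 2 and 3, the terms containing $f$ contribute at most
$$C\Omega\,(s/R)\,s^{d-1}R^2q^*=CR_0s^{d-1}\Gamma .$$
For the terms containing $\ell$, equation 4.8 followed by gaussian integration by parts in $X$ gives
$$E_0[(1-\chi^y)\,\ell\,e^{\theta\cdot D}]=\Omega\,E_\theta\big[\theta\cdot\nabla_X\big((1-\chi^y)X^\top HD\big)\big].$$
Since $T=T_1+XX^\top$ and $|X|_T\le1$, we have $\big|\theta\cdot\nabla_X|z|_T^2\big|\le2|z|_T^2\,|\theta|_1$. Hence $|\theta\cdot\nabla_X\chi^y|\le C|\theta|_1\mathbf 1_O$. By equation B.3, the integrand on the right is at most
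$$C\,\mathbf 1_O\,|\theta|_1(1+|X|_1)\,s/R^2\le C\,\mathbf 1_O\,M'(1+|X|)/R^2 .$$
Lemmas 2 and 3 bound the contribution of these terms by $Cs^{d-1}\Gamma$.

*The term $I_3$ when $sr\le1$.* Here $B=I$, $\tau=sr$, and $\Omega\asymp s^d$. We may replace $f$ and $\ell$ in $I_3$ by $\hat f$ and $\hat\ell$. By equation 4.5, these are bounded by $CR_0R^{-2}\mathbf 1\{|\omega|\le s\}$. Under $P_0$, the event $|\omega|\le s$ is independent of $T$ and has probability at most $Cs^d$. On it, $|\theta\cdot D|\le\|T\|^{1/2}$. Lemma 3 therefore gives
$$|I_3|\le CR_0s^{2d}q^* .\tag{B.4}$$
If $r\ge1$, then $\Gamma\ge cs^{d+2}q^*$, and the claim follows.

If $r<1$, we use the fact that $I_3$ is even in $\theta$, as the substitution $(y,Y)\mapsto(-y,-Y)$ shows. It vanishes at $\theta=0$, because $E_0[f\mid T]=0$ by oddness and $E_0[\ell\mid T]=0$ by equation 4.8. Write $I_3$ as an integral against the density $\varphi_y$ of $(Z_j^y)$. Then $\theta$ enters only through $e^{\theta\cdot D}\varphi_y$, and two derivatives introduce a factor of at most $CM(1+|G|)^2$. By lemma 3, the second derivatives of $I_3$ on $|\theta|\le1$ also satisfy the bound in equation B.4. Taylor's formula gives
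$$|I_3|\le CR_0s^{2d}r^2q^*\le CR_0s^{d-2}\Gamma .$$

*The remainder.* For $r\le1$, we have $B=I$ and $\Gamma\asymp s^{d+2}r^2q^*$, so equation 4.3 is the required bound. For $r\ge1$, we have $\tau\ge s$. Since $2k-2\ge\gamma$, equation 4.2 and lemma 1, followed by equation B.2 and lemma 2, give
$$|\mathrm{Rem}|\le C'\epsilon^2\sum_yE_0[q^yF]=C'\epsilon^2\,\Omega\sum_yE_\theta[q^y]\le C'\epsilon^2\,\Gamma .$$
This completes the proof of proposition 4. ∎
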